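# A square-root law for quantum nearest neighbor queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum $k$ nearest neighbors algorithm digitizes, to precision $\epsilon$, the fidelities between an unknown test state and $M$ known train states. It then runs a query algorithm on the resulting table, paying about $1/\epsilon$ calls to the test-state circuit per query. We show that every $T$-query algorithm that does not rely on the order of the table can be simulated with only $O(\sqrt T\log M/\epsilon)$ calls. We also prove a converse. For every permutation-invariant function $f$ of records with polylogarithmically many bits, the worst-case number of calls at high precision is $\tilde\Theta(\sqrt{Q(f)}/\epsilon)$, where $Q(f)$ is the quantum query complexity of $f$. In particular, finding the $k$ nearest neighbors takes $\tilde\Theta((kM)^{1/4}/\epsilon)$ calls at high precision, compared with $O(\sqrt{kM}/\epsilon)$ for the original algorithm.

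## 1 Introduction

Basheer, Afham and Goyal [1] gave a quantum $k$ nearest neighbors algorithm (Q$k$NN) that classifies a state from the circuit preparing it, without tomography. Analog-to-digital conversion [2] provides an oracle for the table of fidelities with the train states, and $k$ maxima finding [3] is run on this oracle. The total cost is the number of queries times the cost of one query.

The train states are known in advance, so the test-state circuit is the only source of new information. We ask how many calls to it are necessary, for nearest neighbors and for other questions about the table. The answer is that the number of queries can be replaced by its square root, whenever the order of the table is irrelevant. This is a second quadratic speedup on top of the best quantum query algorithm, and in the worst case no further speedup is possible.

Previous work gives three general bounds. Answering the queries separately costs $\tilde O(T/\epsilon)$; see [4, 5] for maximum finding with approximate values. Bae [5] shows that $\Theta(\sqrt M/\epsilon)$ is optimal for selecting one candidate when each call samples a chosen candidate. Estimating the whole table costs $\tilde O(\sqrt M/\epsilon)$ [6, 7]. Classical shadows need $O(\log M/\epsilon^2)$ copies [8]. Faster searches for a largest amplitude are known under assumptions on its size and gap [9]. The best general bound we know of is therefore $\tilde O(\min\{T,\sqrt M,1/\epsilon\}/\epsilon)$. For one nearest neighbor among $M\approx\epsilon^{-2}$ states this is about $\epsilon^{-2}$, whereas we obtain the tight exponent $\epsilon^{-3/2}$.

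Several ideas are borrowed. We turn adversary solutions into algorithms following Belovs [10] and Belovs and Yolcu [11]. Hiding a queried entry among entries loaded in advance goes back to algorithms for distinctness problems [12, 13]. Our handling of random tables follows compressed oracles [14], and Rosmanis [15] used representations of the symmetric group to record permutation queries. Belovs [16] raised the question of comparing array access with state-preparation access. Moment matching, which we use in the lower bound, is a familiar tool in quantum query lower bounds [17, 18].

Section 2 gives the background. Section 3 states the results and constructs a cheap oracle for a random entry of the table. Section 4 shows that random entries suffice to answer arbitrary queries to a shuffled table. Section 5 proves the upper and lower bounds, Section 6 gives applications, and Section 7 concludes.

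## 2 Background

### 2.1 The table of fidelities

An unknown unitary $V$ on a known finite-dimensional space prepares $\psi=V|0\rangle$. The test state $\rho$ is $\psi$ or a reduced state of $\psi$. The train states $\phi_j$ are known, and

$$F_j=\operatorname{tr}(\rho E_j),\qquad E_j=|\phi_j\rangle\langle\phi_j|.$$

Our upper bounds use only that $E_j$ is Hermitian with $\operatorname{tr}E_j^2\le1$.

A **call** is a controlled use of $V$, $V^\dagger$, $\bar V$ or $V^{\mathsf T}$. A circuit for $V$ yields circuits of the same size for the other three. For real circuits the last two coincide with the first two, although for general black boxes conjugation is an additional resource [19]. We count only calls, and all operations independent of $V$ are free.

### 2.2 Shuffled tables

A table is a list $x=(x_1,\dots,x_M)$ over a finite alphabet, with $M\ge2$. In the **shuffled table**, a query to position $i$ returns the pair $(\tau(i),x_{\tau(i)})$, where $\tau$ is a uniformly random permutation. Since the index is returned, known information such as class labels remains available. Search, maxima finding and counting all work on shuffled tables. So does every algorithm for a permutation-invariant function.

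A **digitization** is a measurable map $D$ from $\mathbb R$ to a finite set, such as a threshold or a rounding map.

### 2.3 The cost of a kernel

Consider a finite set of inputs, each specifying a Hermitian unitary $O$. A **kernel** is a function of two inputs. Throughout, objects belonging to the second input carry a prime. Define $\operatorname{cost}(K)$ as the infimum of $\max\|u\|\cdot\max\|v\|$ over all input-dependent vectors $u,v$ with

$$K=\langle u|(O'-O)\otimes I|v'\rangle .$$

This is the relative $\gamma_2$-norm of [10]. We use three immediate properties.

* It is a norm on the kernels of finite cost, by taking direct sums of rescaled vectors. It is therefore subadditive under sums and integrals.
* It is unchanged by exchanging the two inputs and conjugating.
* It does not increase on multiplying by $\langle\Phi|\Phi'\rangle$ for unit vectors $\Phi$, by tensoring $u$ and $v$ with $\Phi$.

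**Lemma 1** ([10, 11]). *Let $\Psi$ be input-dependent unit vectors with $\operatorname{cost}(1-\langle\Psi|\Psi'\rangle)\le L$. Then $\Psi$ can be prepared to within distance $\delta$ with $O(1+L/\delta^2)$ controlled uses of $O$.*

Appendix A recalls the proof. For circuits we take

$$O=\begin{pmatrix}0&V^\dagger\\V&0\end{pmatrix}\oplus\begin{pmatrix}0&V^{\mathsf T}\\ \bar V&0\end{pmatrix}.$$

Then $\langle u|(V'-V)\otimes I|v'\rangle$ has cost at most $\max\|u\|\max\|v\|$, and likewise for the other three kinds of call.

Our vectors $\Psi$ will be uniformly continuous in $V$, and our cost bounds will hold on every finite set of inputs. We apply Lemma 1 to a sufficiently fine finite net of the relevant unitaries. The resulting algorithm works on all of them, because a circuit with a bounded number of calls is Lipschitz in $V$. Restricting to a net also makes all workspaces finite-dimensional.

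For any operator $B$ and $z=\langle\psi|B|\psi\rangle$, we have

$$z'-z=\langle B^\dagger\psi|(V'-V)|0\rangle+\langle0|(V'-V)^\dagger|B\psi'\rangle. \tag{1}$$

### 2.4 Estimating many expectation values

The next two statements are versions of gradient estimation [6, 7].

**Lemma 2.** *Let $A_a$ be Hermitian operators with $\|\sum_aA_a^2\|\le L$, and let $z_a=\langle\psi|A_a|\psi\rangle$. Let $\xi$ be a real random vector with $\mathbb E\xi_a^2\le w$ and $\mathbb E\xi_a\xi_{\tilde a}=0$ for $a\ne\tilde a$. Then*

$$\operatorname{cost}\big(1-\mathbb E\,e^{i\xi\cdot(z'-z)}\big)\le2\sqrt{wL}.$$

*Proof.* Regard $\Phi_s=e^{is\xi\cdot z}$ as a unit vector in $L^2$ of the distribution of $\xi$. Then

$$\partial_s\langle\Phi_s|\Phi_s'\rangle=i\sum_a(z_a'-z_a)\langle\Phi_s|\xi_a|\Phi'_s\rangle.$$

Apply (1). The first term is represented by $\sum_aA_a\psi\otimes\xi_a\Phi_s$ and $|0\rangle\otimes\Phi_s'$. The vectors $\xi_a\Phi_s$ are orthogonal, so its cost is at most $\sqrt{wL}$. The second term is symmetric. Integrate over $s\in[0,1]$. ∎

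**Corollary 3.** *Let $L\ge1$, $\epsilon\le1$ and $N\ge2$. Any $N$ linear combinations of the $z_a$, with real coefficient vectors of Euclidean norm at most one, can all be estimated within $\epsilon$, with probability $0.99$, using $O(\sqrt L\log N/\epsilon)$ calls.*

*Proof.* Take $\xi$ Gaussian with covariance $I/(4\eta^2)$, where $\eta=\epsilon/3$. By Lemmas 1 and 2, $O(\sqrt L/\epsilon)$ calls prepare $\Phi_1$ with small constant error. Measuring $\Phi_1$ in the Fourier basis gives a Gaussian vector with mean $z$ and covariance $\eta^2I$. Repeat $O(\log N)$ times and take the median for each combination. ∎

## 3 Simulating a query algorithm with few calls

### 3.1 A summary of the algorithm

We allow each record of the table to consist of $b$ fidelities $F_{j1},\dots,F_{jb}$, so that there are $N=bM$ train states. The case $b=1$ is the setting of Q$k$NN. The **rounding promise** says that $D$ is constant on $(F_{jc}-\epsilon/2,F_{jc}+\epsilon/2)$ for all $j,c$.

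**Theorem 1 (simulation).** *Let $\mathcal A$ be a quantum algorithm making $T\ge1$ queries to a shuffled table, let $D$ be a digitization, and let $0<\epsilon\le1$.*

*(a) Let $b=1$, with no promise. There is a random vector $\tilde F$, always satisfying $|\tilde F_j-F_j|<\epsilon/2$ for every $j$, such that the output of $\mathcal A$ on the table $x_j=D(\tilde F_j)$ can be sampled with $O(\sqrt T\log M/\epsilon)$ calls.*

*(b) For any $b$, under the rounding promise, the output of $\mathcal A$ on the table $x_j=(D(F_{jc}))_{c\le b}$ can be sampled with $O(b\sqrt T\log N/\epsilon)$ calls.*

*In both cases the total variation error is at most $1/20$.*

Let $f$ be a nonconstant, possibly partial, function of $M$ records of $b$ bits, with finite range. Let $Q(f)$ be its bounded-error quantum query complexity, where a query returns one record. Let $C(f,\epsilon)$ be the number of calls needed to compute $f$ of the digitized fidelities with probability $2/3$ under the rounding promise. Here we take the worst case over train states and digitizations $D:\mathbb R\to\{0,1\}$.

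**Theorem 2 (square-root law).** *If $f$ is invariant under permutations of the records, then*

$$C(f,\epsilon)=O\!\left(\frac{b\sqrt{Q(f)}\,\log N}{\epsilon}\right).$$

*There is a constant $c_0>0$ such that, for every $f$ and every $\epsilon\le c_0/(\sqrt N\log^2N)$,*

$$C(f,\epsilon)=\Omega\!\left(\frac{\sqrt{Q(f)}}{\epsilon\log^2N}\right).$$

The lower bound covers, up to logarithms, the whole range in which estimating the table coherently is no more expensive than classical shadows.

The simulation has three parts.

1. Replace the $T$ queries by $O(T)$ uses of an *example oracle*, which produces a uniformly random entry in superposition.
2. Prepare a *cache* of $T$ examples together, at cost about $\sqrt T/\epsilon$.
3. Show that, in the presence of the cache, each use of the example oracle has kernel cost only about $1/(\epsilon\sqrt T)$.

The saving in the last part comes from symmetrizing one new example with the $T$ cached ones.

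### 3.2 On the example oracle

Fix a table $x$. Suppose each index $j$ has a unit vector $g_j$ from which a known operation reads $x_j$ without disturbance. The example oracle $\mathcal E$ is the isometry that appends a register, called a *slot*, in the state

$$\frac1{\sqrt M}\sum_j|j\rangle\otimes g_j .$$

An **example program** is a sequence of unit vectors $\Psi_0,\Psi_1,\dots$ such that $\Psi_0$ is known and

$$\Psi_t=A_t\Psi_{t-1},\qquad \Psi_{t-1}=A_t^\dagger\Psi_t. \tag{2}$$

Each $A_t$ is either a known unitary or an operator

$$\begin{pmatrix}0&W^\dagger\\W&I-WW^\dagger\end{pmatrix},\qquad W=Z(\mathcal E\otimes I), \tag{3}$$

with $Z$ known and $\|Z\|\le3$. The *length* is the number of steps of the form (3). These steps need not be unitary on the whole space, since we use them only to compute kernels.

**Proposition 4.** *Let $\mathcal A$ make $T\le M/8$ queries. There is an example program of length $2T$, whose known operators do not depend on $x$ or the $g_j$, such that measuring a register of its final vector gives exactly the output distribution of $\mathcal A$ on the shuffled table.*

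We prove this in Section 4.

### 3.3 Constructing the oracle

Put $\beta=4/\epsilon$.

**Step 1. Remove the directions shared by many train states.** Let $\Pi$ be the spectral projector of $\sum_{j,c}E_{jc}^2$ for eigenvalues greater than $M/T$. This operator has trace at most $bM$, so $\Pi$ has rank $d\le bT$.

A Hilbert–Schmidt orthonormal basis $(A_a)$ of Hermitian operators on the range of $\Pi$ satisfies $\sum_aA_a^2=d\,\Pi$. By Corollary 3, $O(\sqrt{bT}\log N/\epsilon)$ calls give, with probability $0.99$, numbers $a_{jc}$ within $\epsilon/8$ of $\operatorname{tr}(\rho\,\Pi E_{jc}\Pi)$. Fix these numbers, and from now on consider only inputs $V$ for which they have this accuracy. Define

$$B_{jc}=(I+\Pi)E_{jc}(I-\Pi),\qquad z_{jc}=\langle\psi|B_{jc}|\psi\rangle,\qquad y_{jc}=\beta(a_{jc}+\operatorname{Re}z_{jc}).$$

The Hermitian part of $B_{jc}$ is $E_{jc}-\Pi E_{jc}\Pi$. Also $B_{jc}^\dagger B_{jc}\preceq4(I-\Pi)E_{jc}^2(I-\Pi)$. Hence

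$$|y_{jc}/\beta-F_{jc}|\le\frac\epsilon8,\qquad\|B_{jc}\|\le2,\qquad\Big\|\sum_jB_{jc}^\dagger B_{jc}\Big\|\le\frac{4M}T. \tag{4}$$

**Step 2. Encode the values smoothly.** Fix a smooth real function $\chi$ supported in $[-1,1]$ with unit $L^2$ norm, and put $\chi_y(t)=\chi(t-y)$. Every $t$ in the support of $\chi_{y_{jc}}$ satisfies $|t/\beta-F_{jc}|\le3\epsilon/8$. Write $y_j=(y_{jc})_{c\le b}$. In both cases of Theorem 1 the oracle has the form

$$\mathcal E=\frac1{\sqrt M}\sum_j|j\rangle\otimes\mathcal Q(y_j). \tag{5}$$

In case (b), take $\mathcal Q(y_j)=g_j=\bigotimes_c\chi_{y_{jc}}$. By the promise, evaluating $D(t/\beta)$ on each factor reads $x_j$ without disturbance.

In case (a), repeated queries must see the same rounding error. Give each index a noise register $\mathbb C|\bot\rangle\oplus L^2(\mathbb R)$, initially in the state $|\bot\rangle$. Let

$$S_y=I-(|\bot\rangle-|\chi_y\rangle)(\langle\bot|-\langle\chi_y|)$$

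be the reflection exchanging $|\bot\rangle$ and $\chi_y$. Let $R$ be the isometry that writes $D(t/\beta)$ into a new register, writing a fixed symbol on $|\bot\rangle$. Take $\mathcal Q(y_j)=(I\otimes S_{y_j})RS_{y_j}$, acting on the $j$th noise register.

To interpret this oracle, change basis by $\bigotimes_jS_{y_j}$, which commutes with the known operators of a program. The noise registers now start in $\bigotimes_j\chi_{y_j}$. Controlled on their values $t_j$, the map (5) is the example oracle of the table $x_j=D(t_j/\beta)$, with $g_j=|x_j\rangle$. The program of Proposition 4 therefore still satisfies (2). It simulates $\mathcal A$ on the random table given by $\tilde F_j=t_j/\beta$.

**Step 3. Factor the differences.** Let $\varphi_y(t)=e^{-|t-y|}$, a unit vector in $L^2(\mathbb R)$. For $y\in\mathbb R^b$ put

$$h_c(y)=\chi_{y_1}\otimes\dots\otimes\chi_{y_{c-1}}\otimes\varphi_{y_c}.$$

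We claim that there are operators $J_{c,y}$, independent of $y'$ and of norm $O(1)$, with

$$\mathcal Q(y')-\mathcal Q(y)=\sum_{c=1}^b(y_c'-y_c)\,J_{c,y}\big(h_c(y')\otimes I\big). \tag{6}$$

First let $b=1$. In either case $\mathcal Q$ and its first three derivatives are bounded by absolute constants. So the divided difference

$$G_y(t)=\frac{\mathcal Q(t)-\mathcal Q(y)}{t-y}$$

and its first two derivatives in $t$ have norm $O(1/(1+|t-y|))$. Since $\frac12e^{-|t|}$ is the Green function of $1-\partial_t^2$,

$$G_y(y')=\frac12\int\varphi_{y'}(t)\,(1-\partial_t^2)G_y(t)\,dt.$$

Define $J_y$ on vector-valued $L^2$ functions by $J_yw=\frac12\int[(1-\partial_t^2)G_y(t)]\,w(t)\,dt$. Cauchy–Schwarz gives $\|J_y\|=O(1)$, proving (6).

For general $b$ in case (b), telescope the tensor product, with primed factors before coordinate $c$ and unprimed factors after it. Apply the one-variable identity to $\chi_{y_c'}-\chi_{y_c}$, and absorb the unprimed factors into $J_{c,y}$.

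**Step 4. Add the cache.** Define

$$e_c=\frac1{\sqrt M}\sum_j|j\rangle\otimes h_c(y_j),\qquad\Phi=\bigotimes_{c=1}^be_c^{\otimes T}.$$

**Lemma 5.** *For all input-dependent vectors $p,q$ of norm at most one,*

$$\operatorname{cost}\big(1-\langle\Phi|\Phi'\rangle\big)=O(b\beta\sqrt T), \tag{7}$$

$$\operatorname{cost}\Big(\langle\Phi|\Phi'\rangle\,\langle p|(\mathcal E'-\mathcal E)\otimes I|q'\rangle\Big)=O(b\beta/\sqrt T). \tag{8}$$

*Proof.* By the Fourier transform, $\langle\chi_y|\chi_{y'}\rangle$ and $\langle\varphi_y|\varphi_{y'}\rangle$ have the form $\mathbb Ee^{i\zeta(y'-y)}$, with $\zeta$ symmetric and of finite variance. Thus $\langle\Phi|\Phi'\rangle=\mathbb Ee^{i\xi\cdot(y'-y)}$, where $\xi\in\mathbb R^N$ is a sum of $bT$ independent vectors. Each of these picks a uniform $j$ and places independent symmetric variables in some of the coordinates $(j,c)$. The coordinates of $\xi$ are uncorrelated and have variance $O(bT/M)$. Lemma 2, applied to the Hermitian parts of the $\beta B_{jc}$ with $L=4\beta^2bM$, gives (7).

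For (8), substitute (5) and (6). It suffices to bound the term for each $c$ by $O(\beta/\sqrt T)$. Fix $c$ and omit it from the notation. The other caches contribute an overlap of unit vectors and can be dropped. Write $p=\sum_j|j\rangle\otimes p_j$ and $\omega_j=J_{y_j}^\dagger p_j$, so that $\sum_j\|\omega_j\|^2=O(1)$. We have

$$y_j'-y_j=\tfrac\beta2(z_j'-z_j)+\tfrac\beta2(\bar z_j'-\bar z_j).$$

Since $\bar z_j=\langle\bar\psi|\bar B_j|\bar\psi\rangle$, the second summand is treated like the first, using $\bar V$. It remains to show that

$$K=\frac{\langle e|e'\rangle^T}{\sqrt M}\sum_j(z_j'-z_j)\,\langle\omega_j|h(y_j')\otimes q'\rangle$$

has cost $O(T^{-1/2})$. Split $K=K_1+K_2$ according to the two terms of (1).

For $K_2$, drop the factor $\langle e|e'\rangle^T$ and use the vectors

$$u=\bigoplus_j|0\rangle\otimes\omega_j,\qquad v'=\frac1{\sqrt M}\bigoplus_jB_j\psi'\otimes h(y_j')\otimes q'.$$

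Here $\|u\|=O(1)$, and $\|v'\|^2\le4/T$ by (4).

For $K_1$, put $\Omega=\sum_jB_j^\dagger\psi\otimes|j\rangle\otimes\omega_j$. With the tensor factors suitably ordered,

$$K_1=\big\langle\Omega\otimes e^{\otimes T}\big|\,(V'-V)\otimes I\,\big|\,0\otimes e'^{\otimes(T+1)}\otimes q'\big\rangle.$$

The vector on the right is symmetric in its $T+1$ copies of $e'$. We may therefore replace the vector on the left by its symmetrization $u$ over those registers. This is an average of $T+1$ vectors, and expanding its norm gives

$$\|u\|^2=\frac{\|\Omega\|^2+T\,\|(\langle e|\otimes I)\Omega\|^2}{T+1}.$$

By (4), $\|\Omega\|^2=O(1)$. Put $\alpha_j=(\langle h(y_j)|\otimes I)\omega_j$. The row operator $(B_1^\dagger,\dots,B_M^\dagger)$ has squared norm at most $4M/T$, so

$$\|(\langle e|\otimes I)\Omega\|^2=\frac1M\Big\|\sum_jB_j^\dagger\psi\otimes\alpha_j\Big\|^2\le\frac4T\sum_j\|\alpha_j\|^2=O(1/T).$$

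Hence $\|u\|^2=O(1/T)$. ∎

## 4 Queries to a shuffled table from examples

We now prove Proposition 4. The difficulty is that the entries of a shuffled table are sampled without replacement, and $T$ may be a constant fraction of $M$.

Let $X_\ell$ be the space of functions on tuples of $\ell$ distinct indices from $[M]$, with the standard inner product. The group $S_M$ acts by relabeling indices, and $S_\ell$ acts by permuting slots. For $1\le s\le\ell+1$, define the isometry $U_s:X_\ell\to X_{\ell+1}$ by

$$(U_sf)(j_1,\dots,j_{\ell+1})=\frac{f(j_1,\dots,\widehat{j_s},\dots,j_{\ell+1})}{\sqrt{M-\ell}},$$

where the hat marks an omitted entry. Let $H_\ell\subseteq X_\ell$ consist of the functions whose sum over any one slot vanishes, with $H_0=\mathbb C$. Let $\tilde H_\ell\subseteq X_{\ell+1}$ consist of the functions with this property in each of the first $\ell$ slots.

The **level** of the irreducible representation $S^\lambda$ of a symmetric group is the number of boxes of $\lambda$ below the first row. By the branching rule [20], inducing a representation of level $\ell$ from $S_{M-1}$ to $S_M$ produces only levels $\ell$ and $\ell+1$.

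**Lemma 6.** *(i) For $2\ell\le M$, the space $X_\ell$ has no level above $\ell$, and its level-$\ell$ part is*

$$H_\ell\cong\bigoplus_{\nu\vdash\ell}S^{(M-\ell,\nu)}\otimes S^\nu,$$

*with slot permutations acting on the second factor.*

*(ii) For $\ell+1\le M/4$, there is a linear combination $g$ of slot permutations, with $\|g\|\le2$ in every unitary representation, having the following property. With $W=gU_{\ell+1}$, the matrix (3) restricts to a unitary involution of $H_\ell\oplus\tilde H_\ell$ that maps $0\oplus\tilde H_\ell$ onto $H_\ell\oplus H_{\ell+1}$.*

The proof is in Appendix B.

*Proof of Proposition 4.* Our program will use slot permutations, tests that labels are distinct, $\mathcal E$, $\mathcal E^\dagger$, and the operation reading a slot. All of these are compatible with the isometry $|j\rangle\mapsto|j\rangle\otimes g_j$ on every slot. So we may omit the $g_j$.

The map $U_{\ell+1}$ is $\mathcal E$ followed by the projector onto distinct labels and the scalar $\sqrt{M/(M-\ell)}$. Thus the operators in Lemma 6(ii) have the form (3). So does their direct sum $\mathcal C$ over $\ell\le T$.

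Run $\mathcal A$ with $\tau$ held in uniform superposition in $\ell^2(S_M)$, on which $S_M$ acts by relabeling the values of $\tau$. Let $\mathcal L_t$ be the part of this space of level at most $t$.

For a position $i$, the space $\ell^2(S_M)$ is induced from the $S_{M-1}$-representation on the fiber $\{\tau:\tau(i)=M\}$. Let $\mathcal L_t^i$ be induced from the part of this fiber of level at most $t$. The branching rule, applied to this part and to its complement, gives

$$\mathcal L_t\subseteq\mathcal L_t^i\subseteq\mathcal L_{t+1}.$$

A query to position $i$ depends on $\tau$ only through $\tau(i)$, so it preserves $\mathcal L_t^i$. Consequently the permutation register lies in $\mathcal L_t$ after $t$ queries.

We encode this register in slots. For a sufficiently large ancilla $\mathcal Z$ with trivial group action, Lemma 6(i) provides an equivariant isometry

$$\iota:\mathcal L_{T+1}\to\mathcal R:=\bigoplus_{\ell\le T+1}H_\ell\otimes\mathbb C^2\otimes\mathcal Z.$$

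Applying the same lemma with $M-1$ indices and inducing gives equivariant isometries

$$\iota_i:\mathcal L_T^i\to\bigoplus_{\ell\le T}\tilde H_\ell\otimes\mathcal Z.$$

Under $\iota_i$, the fiber $\tau(i)=j$ goes to tuples whose last slot contains $j$. In this encoding, position $i$ is queried by reading the last slot.

Regard $\mathcal C\iota_i$ as a map into $\mathcal R$, with the qubit recording the summand of $H_\ell\oplus H_{\ell+1}$. Then $\mathcal C\iota_i$ and $\iota$ are two equivariant isometric embeddings of $\mathcal L_T^i$ in $\mathcal R$. So $Y_i\iota=\mathcal C\iota_i$ on $\mathcal L_T^i$ for some equivariant unitary $Y_i$ of $\mathcal R$.

By Schur's lemma and Lemma 6(i), $Y_i$ acts only on the factors $S^\nu\otimes\mathbb C^2\otimes\mathcal Z$. Since $\mathbb C[S_\ell]=\bigoplus_\nu\operatorname{End}(S^\nu)$, it is the restriction of a unitary that is a linear combination of slot permutations tensored with ancilla operators. This unitary is known.

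A query is now simulated by five steps, controlled on the position $i$: apply $Y_i$, apply $\mathcal C$, read the last slot, apply $\mathcal C$, and apply $Y_i^\dagger$. Both uses of $\mathcal C$ satisfy (2) by Lemma 6(ii). The initial uniform superposition has level zero, so its encoding has no slots and is known. Finally, an isometry on the permutation register does not affect the output of $\mathcal A$. ∎

## 5 Complexity analysis

### 5.1 The upper bound

*Proof of Theorem 1.* If $T>M/8$, estimate all the fidelities within $\epsilon/3$ by Corollary 3, and run $\mathcal A$ on the digitized estimates. This takes $O(\sqrt{bT}\log N/\epsilon)$ calls.

Otherwise, carry out Step 1 and consider the program of Proposition 4 with the oracle (5). By (2),

$$\langle\Psi_t|\Psi_t'\rangle-\langle\Psi_{t-1}|\Psi_{t-1}'\rangle=\langle\Psi_t|(A_t'-A_t)|\Psi_{t-1}'\rangle.$$

This vanishes for known unitaries. For a step of the form (3), use

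$$W'W'^\dagger-WW^\dagger=(W'-W)W'^\dagger+W(W'-W)^\dagger.$$

The difference is then a sum of four kernels. Up to sign, and up to exchanging the inputs and conjugating, each has the form $\langle p|(\mathcal E'-\mathcal E)\otimes I|q'\rangle$ with $\|p\|,\|q\|=O(1)$.

Let $\Psi$ be the final vector of the program. We have

$$1-\langle\Phi\otimes\Psi|\Phi'\otimes\Psi'\rangle=\big(1-\langle\Phi|\Phi'\rangle\big)+\langle\Phi|\Phi'\rangle\big(1-\langle\Psi|\Psi'\rangle\big).$$

By Lemma 5, this kernel has cost

$$O(b\beta\sqrt T)+2T\cdot O(b\beta/\sqrt T)=O(b\sqrt T/\epsilon).$$

Prepare $\Phi\otimes\Psi$ with error $1/100$ by Lemma 1, and measure the output register. Adding the calls and the failure probability of Step 1 proves the theorem. ∎

For the upper bound in Theorem 2, take an $O(Q(f))$-query algorithm with success probability $0.9$. By invariance it also computes $f$ on the shuffled table, so Theorem 1(b) applies.

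### 5.2 The lower bound

Put $m=\lceil\log_2N\rceil$ and $n=2m+1$. Given $x\in\{0,1\}^N$, choose independent uniform $w_j\in\mathbb Z_n$ and set $\alpha_j=\pi(2w_j+x_j)/n$. For $\theta>0$ define

$$V_\alpha=\exp\Big(\theta\sum_{j=1}^N\big(e^{i\alpha_j}|j\rangle\langle0|-e^{-i\alpha_j}|0\rangle\langle j|\big)\Big),\qquad\phi_j=\frac{|0\rangle+|j\rangle}{\sqrt2}.$$

With $r=\theta\sqrt N$, the fidelities are

$$F_j=\frac12\Big(\cos^2r+\frac{\sin^2r}N\Big)+\frac{\sin2r}{2\sqrt N}\cos\alpha_j. \tag{9}$$

Suppose $r\le1/2$. The coefficient of $\cos\alpha_j$ is then at least $\theta/2$, and distinct possible cosines differ by at least $1-\cos(\pi/n)\ge2/n^2$. So distinct possible fidelities differ by at least $\theta/n^2$. Moreover $F_j$ determines $x_j$, because negation modulo $2n$ preserves parity.

**Proposition 7.** *Suppose an algorithm makes $P$ calls to $V_\alpha$, and let $\sigma=\theta P$. Its output distribution, averaged over the $w_j$, can be sampled with error $1/100$ using $O(1+\sigma^2)$ ordinary quantum queries to $x$.*

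*Proof.* Defer all measurements and hold each $w_j$ in uniform superposition. Describe its register in the orthonormal basis of functions $|p\rangle=e^{ip\alpha_j}$, for $-m\le p\le m$. The register starts in $|0\rangle$. Multiplication by $e^{i\alpha_j}$ becomes

$$S_j=\sum_{p=-m}^{m-1}|p+1\rangle\langle p|+(-1)^{x_j}\Delta_j,\qquad\Delta_j=|-m\rangle\langle m|.$$

Each call is a controlled evolution for time $\theta$ under $\pm A$, where

$$A=\sum_j\big(|j\rangle\langle0|\otimes S_j-|0\rangle\langle j|\otimes S_j^\dagger\big).$$

For conjugated calls, $S_j$ and $S_j^\dagger$ are exchanged, and the estimates below are unchanged. Let $\Psi$ be the state during this evolution, whose total duration is $\sigma$.

Let $\Gamma_j$ multiply $|p\rangle$ in register $j$ by $2^{|p|-m}$, and put $\mu=\sum_j\langle\Psi|\Gamma_j|\Psi\rangle$. Initially $\mu=N2^{-m}\le1$. Cyclically adjacent weights differ by at most either one of them, and all weights are at most one. Hence

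$$[\Gamma_j,S_j]^\dagger[\Gamma_j,S_j]\preceq\Gamma_j.$$

Cauchy–Schwarz gives $|\partial_t\mu|\le2\sqrt\mu$, and the other operations of the algorithm leave $\mu$ unchanged. So $\sqrt\mu\le1+\sigma$ at all times.

Now compare two strings $x,x'$. We have $\partial_t\langle\Psi|\Psi'\rangle=\langle\Psi|(A'-A)|\Psi'\rangle$, up to the sign and the control, and

$$A'-A=\sum_j\big((-1)^{x_j'}-(-1)^{x_j}\big)\big(|j\rangle\langle0|\otimes\Delta_j-|0\rangle\langle j|\otimes\Delta_j^\dagger\big).$$

Measure cost relative to the ordinary oracle $O=\sum_j(-1)^{x_j}|j\rangle\langle j|$. The first summand is represented by the vectors with $j$th components

$$u_j=(\langle j|\otimes I)\Psi,\qquad v_j'=(\langle0|\otimes\Delta_j)\Psi'.$$

Since $\Delta_j^\dagger\Delta_j\preceq\Gamma_j$, their norms are at most $1$ and $1+\sigma$. The second summand is symmetric. Integrating, the final states satisfy

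$$\operatorname{cost}(1-\langle\Psi|\Psi'\rangle)\le2\sigma(1+\sigma). \tag{10}$$

Apply Lemma 1. ∎

*Proof of the lower bound in Theorem 2.* Take $\theta=\epsilon n^2$, so that $r\le1/2$ when $c_0$ is small enough. Let $D$ return the bit determined by the nearest possible value in (9). The rounding promise holds, and the digitized table is $x$.

An algorithm computing $f$ with $P$ calls gives $Q(f)=O(1+\sigma^2)$, by Proposition 7 and repetition. It also distinguishes two inputs with different values of $f$, so their final states have overlap bounded away from one. Every entry of a kernel is at most twice its cost in absolute value, and (10) therefore gives $\sigma=\Omega(1)$. Thus $Q(f)=O(\sigma^2)$, that is, $P=\Omega(\sqrt{Q(f)}/(\epsilon n^2))$. ∎

## 6 Applications

None of the following results needs a rounding promise.

### 6.1 Finding the $k$ nearest neighbors

Call a set $A$ of $k$ indices **$\epsilon$-valid** if $F_i\ge F_j-\epsilon$ whenever $i\in A$ and $j\notin A$.

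**Corollary 8.** *An $\epsilon$-valid set can be found with probability $2/3$ using $O((kM)^{1/4}\log M/\epsilon)$ calls. For sufficiently large $M$, for $k\le M/8$ and for $\epsilon\le c_1/(\sqrt M\log^2M)$, where $c_1>0$ is a constant, $\Omega((kM)^{1/4}/(\epsilon\log^3M))$ calls are necessary.*

*Proof.* The $k$ largest entries of a table can be found with bounded error in $O(\sqrt{kM})$ queries [3]. Apply Theorem 1(a) at precision $\epsilon/2$, rounding to multiples of $\epsilon/2$. Every entry is within $\epsilon/2$ of its fidelity, so the output is $\epsilon$-valid.

For the lower bound, put

$$h=\big\lceil(2\lceil\log_2M\rceil+1)\ln(100M)\big\rceil,\qquad M_0=\lfloor M/2h\rfloor,\qquad k_0=\lceil k/h\rceil.$$

Deciding whether at least $k_0$ of $M_0$ bits are marked requires $\Omega(\sqrt{k_0(M_0-k_0+1)})=\Omega(\sqrt{kM}/h)$ queries [21]. Replace each marked bit by a group of $h$ zeros, and each unmarked bit by a group of $h$ ones. Use the instance of Section 5.2 with $N=hM_0$ and $\theta=3\epsilon n^2$.

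Call $j$ a *top index* if $\alpha_j=0$. Unmarked groups contain no top index. With probability at least $0.99$, every marked group contains one.

Let the remaining $M-N\ge k$ train states be copies of a reference state whose fidelity is halfway between the two largest possible values of (9). These values are at most $\cos^2r$, so a superposition of $|0\rangle$ and an unused basis vector will do.

An $\epsilon$-valid set contains only top and reference indices. If it contains a reference index, it contains every top index. Otherwise its $k$ top indices meet at least $k_0$ groups. So it meets at least $k_0$ groups exactly when at least $k_0$ bits are marked. Proposition 7 now gives $\sigma^2=\Omega(\sqrt{kM}/h)$, which is the claimed bound. ∎

For $k=1$ the reduction uses only whether the nearest neighbor is a reference state. The lower bound therefore also holds for producing a two-class label.

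### 6.2 Majority voting

A classifier needs only the vote among the neighbors. When the vote is not close, this is cheaper than listing them.

**Corollary 9.** *Let $4/k\le\gamma\le1$ and fix a class. With*

$$\tilde O\!\left(\frac{(M/k)^{1/4}}{\epsilon\sqrt\gamma}\right)$$

*calls one can estimate, within $\gamma k$ and with probability $2/3$, the number of members of that class in some $\epsilon$-valid set.*

*Proof.* Round as in Corollary 8 and break ties by index. Quantum counting with $P$ queries estimates a count $t$ with error $O(\sqrt{tM}/P+M/P^2)$ [22]. For a suitable $P=O(\sqrt{M/k}/\gamma)$, this error is at most $\gamma(t+k)/20$.

Binary search over the possible pairs of value and index finds adjacent cutoffs whose estimated counts lie on opposite sides of $k$. Their true counts differ by at most one, so both are within $\gamma k/9+1$ of $k$. Counting the members of the class above either cutoff gives the required estimate. With repetition to reduce errors, this takes $\tilde O(\sqrt{M/k}/\gamma)$ queries and works on a shuffled table. Apply Theorem 1(a). ∎

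### 6.3 Entanglement detection and state discrimination

A fidelity witness certifies entanglement when $F_j$ exceeds a known threshold $t_j$. Suppose that one of $M$ such witnesses is exceeded by at least $2\epsilon$. Apply Theorem 1(a) to Grover search for a rounded entry above $t_j+\epsilon$, rounding as in Corollary 8. This finds a violated witness with $O(M^{1/4}\log M/\epsilon)$ calls.

The same number of calls selects, among $M$ pure candidates, one whose fidelity is within $\epsilon$ of the best. The test state may be mixed and need not equal any candidate.

## 7 Conclusion

The entries of a fidelity table all come from one test state. Exploiting this reduces the number of calls to its circuit from about $T/\epsilon$ to about $\sqrt T/\epsilon$, for every query algorithm that works on a shuffled table. At high precision this determines the worst-case complexity of every permutation-invariant function, up to logarithms and the record length. It also determines the complexity of nearest neighbor search, up to logarithms.

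Our bounds concern calls to the test-state circuit. We do not bound the other gates, or the uses of a circuit preparing the train states, and the cache needs far more memory than the algorithm of [1]. We leave open whether the simulation can be made gate-efficient, whether conjugated calls can be avoided, and what the exact law is at precisions coarser than those covered by Theorem 2.

## Appendix A. From kernels to algorithms

We prove Lemma 1 by the catalyst argument of [11]. After rescaling, and increasing $L$ arbitrarily little, we can write

$$1-\langle\Psi|\Psi'\rangle=\langle u|(O-O')|v'\rangle,\qquad\|u\|^2,\|v\|^2\le L,$$

where identity factors are omitted. Exchanging the inputs and conjugating shows that the left side also equals $-\langle v|(O-O')|u'\rangle$. Put

$$w=\tfrac12\big[(u-Ov)\oplus(Ou+v)\big].$$

Then $\|w\|^2\le L$. Expanding, with $O^2=O'^2=I$, gives

$$\langle w|w'\rangle-\langle Ow|O'w'\rangle=1-\langle\Psi|\Psi'\rangle.$$

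The families $|0\rangle\oplus Ow$ and $\Psi\oplus w$ thus have the same Gram matrix. So one input-independent unitary $U$ maps the first to the second.

Start from $P^{-1/2}\big(\sum_{t=1}^P|t\rangle|0\rangle\oplus w\big)$. In step $t$, apply $O$ to the last summand, and then apply $U$ to that summand together with the $t$th one. After $P$ steps the vector is $P^{-1/2}\big(\sum_t|t\rangle\Psi\oplus w\big)$. Omitting $w$ at the start and at the end causes an error of at most $2\sqrt{L/P}$. ∎

## Appendix B. Functions on tuples of distinct indices

*Proof of Lemma 6(i).* We have

$$X_\ell\cong\bigoplus_{\nu\vdash\ell}\operatorname{Ind}_{S_\ell\times S_{M-\ell}}^{S_M}(S^\nu\otimes1)\otimes S^\nu.$$

By Pieri's rule [20], the induced representation is the sum of those $S^\lambda$ for which $\lambda$ is obtained from $\nu$ by adding $M-\ell$ boxes in distinct columns. These have level at most $\ell$, with equality only for $\lambda=(M-\ell,\nu)$. Summing over a slot is an equivariant map to $X_{\ell-1}$, so it kills the level-$\ell$ part. That part therefore lies in $H_\ell$.

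Conversely, suppose $H_\ell$ contains an irreducible representation of level $a<\ell$. This representation occurs in $X_a$. By Frobenius reciprocity, it contains a function $f\ne0$ invariant under all permutations that fix some $a$-element set $A$ pointwise.

Choose a tuple with $f\ne0$ that has as many entries in $A$ as possible. Some slot has its entry outside $A$, and we sum over that slot. The terms with entry in $A$ vanish by maximality, and the others are equal and nonzero. This contradicts $f\in H_\ell$. ∎

*Proof of Lemma 6(ii).* Let $f\in H_\ell$ and $s\ne t$. The sum defining $U_t^\dagger U_sf$ is a vanishing sum over one slot of $f$, with the single term $j_t=j_s$ missing. Hence

$$U_t^\dagger U_sf=-\frac{\pi_{ts}f}{M-\ell}$$

for a slot permutation $\pi_{ts}$, where $\pi_{st}=\pi_{ts}^{-1}$.

Let $G$ be the Hermitian $(\ell+1)\times(\ell+1)$ matrix over $\mathbb C[S_\ell]$ with diagonal entries $1$ and off-diagonal entries $-\pi_{ts}/(M-\ell)$. In each row and column, the norms of the off-diagonal entries sum to at most $1/3$. So $G$ is positive, $\|G\|\le4/3$, and the Neumann series gives $\sum_s\|(G^{-1})_{s,\ell+1}\|\le3/2$. Define

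$$\Lambda=\big((G^{-1})_{\ell+1,\ell+1}\big)^{-1/2},\qquad W=\sum_sU_s\,(G^{-1})_{s,\ell+1}\,\Lambda.$$

Each $U_s$, composed with a slot permutation, equals $U_{\ell+1}$ followed by a slot permutation. Thus $W=gU_{\ell+1}$ with $\|g\|\le\frac32\sqrt{4/3}<2$. On $H_\ell$ we have $U_t^\dagger W=0$ for $t\le\ell$, and $W^\dagger W=I$. So $W$ embeds $H_\ell$ isometrically and equivariantly in $\tilde H_\ell$.

Fixing the last slot shows that $\tilde H_\ell$ is induced from the space $H_\ell$ for $M-1$ indices. Induction adds one box in all possible ways. Therefore $\tilde H_\ell$ has only levels $\ell$ and $\ell+1$, and its level-$\ell$ part is isomorphic to $H_\ell$. By dimension, that part equals $WH_\ell$. Its level-$(\ell+1)$ part equals $H_{\ell+1}$, by (i) and the inclusion $H_{\ell+1}\subseteq\tilde H_\ell$. Hence

$$\tilde H_\ell=WH_\ell\oplus H_{\ell+1}.$$

The map $W^\dagger$ kills $H_{\ell+1}$, since $X_\ell$ has no level $\ell+1$. So the matrix (3) exchanges $(f,0)$ with $(0,Wf)$ for $f\in H_\ell$, and fixes $0\oplus H_{\ell+1}$. ∎
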